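# The Price of Deformation Stability: Detecting Chirp Textures With Conventional and Fractional Scattering Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Deep scattering networks (DSNs) are non-expansive and stable to deformations, but they are believed to be inefficient on chirp-like textures. Fractional scattering networks were introduced as a remedy. How large is the inefficiency, and can it be removed without giving up stability? This paper answers both questions for one task: a Lipschitz classifier must detect a smooth fringe pattern of energy $E$, spread over $N$ samples, in band-limited Gaussian noise of unit spectral level. We first show that a DSN of fixed depth with global averaging needs $E\ge N^{1/2-o(1)}$ in every dimension. We then construct a fractional low-pass feature whose bandwidth is set by its input. In dimension two and higher, it is non-expansive, has deformation constant one, and detects a pattern of given phase once $E\gg\log N$. For non-degenerate chirps, this order is optimal among translation-invariant features. In dimension one, for patterns whose frequency stays away from zero, stability has a polynomial price. Every non-expansive representation with deformation constant $1\le\kappa\le\sqrt N$ needs $E$ of order $\sqrt N/\kappa$, up to logarithmic factors, and the proposed feature attains this limit.**

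***Index Terms*—Wavelet scattering, fractional Fourier transform, deformation stability, chirp detection, translation-variant filtering.**

## I. Introduction

The deep scattering network (DSN) of Mallat [1] is a convolutional network with fixed wavelet filters and a modulus nonlinearity. Its theory rests on two inequalities. The features do not amplify additive perturbations, and they change little under a small warp of the input. DSNs perform well on image textures [2] and audio [3], and the two inequalities have become standard requirements for a signal representation.

Chirps, Newton's rings, and other fringe patterns are regarded as a weak point of DSNs. Liu *et al.* [4] therefore replaced the wavelets by translation-variant fractional wavelets, obtaining the fractional wavelet scattering network (FrScatNet). Shi *et al.* [5] set out to equip this network with the same guarantees as the DSN, and related networks have since been built on the special affine Fourier transform [6]. This program faces a basic difficulty. A fractional filter concentrates a chirp by adding many fringes coherently, and a very small warp destroys that coherence.

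Existing theory does not say whether the gain and the stability can coexist. The stability bounds of [6]–[8] hold on restricted signal classes, and [9] determines how regular a warp must be for wavelet scattering. The closest result is due to Getter and Trapasso [10], who show that wave-packet scattering networks with narrow channels are unstable on $L^2$ and find the Sobolev regularity that restores stability. Their analysis concerns a particular family of networks and involves no noise. Conversely, chirp detectors such as chirplet path pursuit [11] and semi-coherent search [12] are designed without a stability requirement.

This paper determines the best trade-off over *all* non-expansive representations, within logarithmic factors, for the detection problem of Section II. Table I summarizes the outcome. The weakness of the DSN is real and polynomially large. For images, fractional filtering can remove it while keeping the deformation constant equal to one. For one-dimensional signals, no representation with a bounded deformation constant can remove it.

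**TABLE I.** Energy needed by a Lipschitz classifier to detect a non-degenerate chirp satisfying Assumption 1

| Representation | $d=1$ | $d\ge2$ |
|---|---|---|
| DSN with fixed depth, global averaging, and wavelets covering the chirp's band | $N^{1/2+o(1)}$ | $N^{1/2+o(1)}$ |
| Best non-expansive representation with deformation constant $1\le\kappa\le\sqrt N$ | $\sqrt N/\kappa$, up to logarithms | order $\log N$ |

Several of our tools come from elsewhere. Maximizing a template response over translations is max filtering [13]. Transport arguments give limits on robust classification in [14]. Replacing a random velocity by its conditional mean is familiar from Gyöngy's theorem [15]. The sum $\sum|u|^{-2}$, which singles out dimension two here, plays the same role in random matching [16].

Section II describes the model, and Section III treats the conventional DSN. Section IV constructs the stable fractional feature, and Section V proves its optimality. Computation and applications are discussed in Section VI, and Section VII concludes.

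## II. Preliminaries

### A. Notation and Definitions

Signals are real functions in $L^2(\mathbb T)$, where $\mathbb T=\mathbb R^d/n\mathbb Z^d$, $n$ is a large power of two, and $N=n^d$. We write $\|\cdot\|$ for the $L^2$ norm and $j=\sqrt{-1}$. The Fourier coefficients are $\hat f(u)=N^{-1/2}\int_{\mathbb T}f(t)e^{-ju^{\mathrm T}t}dt$ for $u\in(2\pi/n)\mathbb Z^d$. A deformation acts by $\mathsf L_\tau f(t)=f(t-\tau(t))$. Positive constants $c,C$ may depend on $d$, the fixed filters, the network depth, and the profiles $a,\vartheta$ below. They never depend on $n$, $A$, $J$, or $\kappa$.

*Definition 1:* A *score* is a map $F:L^2(\mathbb T)\to\mathbb R$ with $|F(f)-F(g)|\le\|f-g\|$. For $\kappa\ge1$, it is *$\kappa$-stable* if

$$|F(\mathsf L_\tau f)-F(f)|\le\kappa\|\nabla\tau\|_\infty\|f\| \tag{1}$$

for all $f$ and all $\tau\in C^2(\mathbb T;\mathbb R^d)$ with $\|\nabla\tau\|_\infty\le\frac1{2d}$.

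If a representation is non-expansive and satisfies the analog of (1), then its composition with any 1-Lipschitz classifier is a $\kappa$-stable score. Examples of such classifiers are unit linear forms and distances to affine class models [2], [5]. Taking $\tau$ constant shows that stable scores are translation invariant.

### B. Fringe Patterns in Noise

A fringe pattern is a signal

$$s(t)=A\,a(t/n)\cos\theta(t),\qquad\theta(t)=n\vartheta(t/n), \tag{2}$$

where $a$ and $\vartheta$ are fixed smooth 1-periodic functions, $0\le a\le1$, and $a\not\equiv0$. We call $E=A^2N$ its energy and assume $1\le E\le N$. Note that $\|s\|^2\le E$.

*Assumption 1:* On $\operatorname{supp}a$, we have $|\nabla\vartheta|\le1$ and all critical points of $\vartheta$ are non-degenerate. If $d=1$, there are no critical points on $\operatorname{supp}a$.

This assumption is in force throughout. We call $s$ a *non-degenerate chirp* if also $\det\nabla^2\vartheta\ne0$ on $\operatorname{supp}a$. Windowed linear chirps and Newton's rings are examples.

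The sensor is a convolution $\mathsf Hf=h*f$. Its transfer function is smooth, even, takes values in $[0,1]$, equals 1 for $|u|\le1$, and vanishes for $|u|\ge2$. With $Z$ a standard real white noise, the two possible observations are

$$Y_0=\mathsf HZ,\qquad Y_1=\mathsf H(s+Z). \tag{3}$$

*Lemma 1:* We have $N^{-1/2}\big|\int(\mathsf Hs)e^{-j\theta}dt\big|\ge c\sqrt E$. Moreover, $|\hat s(u)|\le CA$ for $|u|\le c$, and for all $u$ if $s$ is a non-degenerate chirp.

*Proof:* Taylor's formula gives
$$a((t-r)/n)e^{j\theta(t-r)}=a(t/n)e^{j\theta(t)-j r^{\mathrm T}\nabla\theta(t)}+O((|r|+|r|^2)/n).$$
Integrating against $h(r)$ yields $\mathsf Hs=s+O(A/n)$. The first claim follows because $\int a\cos^2(n\vartheta)\to\frac12\int a$.

Next, $\hat s(u)=\frac12A\sqrt N\sum_\pm\int a(x)e^{jn(\pm\vartheta(x)-u^{\mathrm T}x)}dx$. Split $a$ by a partition of unity. Pieces on which $\nabla^2\vartheta$ is invertible contribute $O(n^{-d/2})$ to the integral, uniformly in $u$, by stationary phase [17, Ch. VIII]. Pieces on which $|\nabla\vartheta|\ge2c$ obey the same bound for $|u|\le c$, by integration by parts. ■

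### C. The Detection Margin

We use two standard facts [18]. First, if $F$ is a score, then $F(Y_i)$ has variance at most 1 and exceeds its mean by $r$ with probability at most $e^{-r^2/2}$. Hence the expected maximum of $Q$ such centered variables is at most $\sqrt{2\log Q}$. Second, the law of $g+Z$ has density $\exp(\langle g,Z\rangle-\|g\|^2/2)$ with respect to that of $Z$ (the Cameron–Martin formula).

*Definition 2:* The *margin* of a score is $\Delta(F)=|\mathbb EF(Y_1)-\mathbb EF(Y_0)|$. Its supremum over all $\kappa$-stable scores is denoted by $\Delta_\kappa$.

Thresholding $F$ midway between its two means gives error probabilities at most $e^{-\Delta(F)^2/8}$. Conversely, apply an $L$-Lipschitz randomized decision rule to a non-expansive $\kappa$-stable representation. Its two error probabilities sum to at least $1-L\Delta_\kappa$. We therefore say that detection succeeds when the margin tends to infinity and fails when it tends to zero. A bound on $L$ is essential, since otherwise any finite deformation constant could be reduced by rescaling the features. Always $\Delta(F)\le\sqrt E$.

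## III. The Limit of Conventional Scattering Networks

Let $\psi$ and $\phi$ be Schwartz functions with $\int\phi=1$, and let $1\le2^J\le n$. For $0\le p\le J$ and fixed rotations $r_1,\dots,r_K$, put $\psi_{p,k}(t)=2^{-dp}\psi(2^{-p}r_k^{-1}t)$ and $\phi_J(t)=2^{-dJ}\phi(2^{-J}t)$. The DSN of depth $M$ is

$$Sf=\Big(\big|\cdots|f*\psi_{l_1}|\cdots*\psi_{l_m}\big|*\phi_J\Big)_{0\le m\le M,\ l_1,\dots,l_m}, \tag{4}$$

where each $l_i$ is a pair $(p,k)$. It is measured in the $\ell^2(L^2)$ norm.

*Theorem 1:* For fixed $M$ and every $\delta>0$, with the same noise in both observations,

$$\mathbb E\|SY_1-SY_0\|\le C_\delta N^\delta\Big(2^{-dJ/2}\sqrt E+\frac E{\sqrt N}\Big). \tag{5}$$

Conversely, for each wavelet $\psi_l$, the unit linear read-out $N^{-1/2}\int|f*\psi_l|*\phi_J\,dt$ has margin at least $c\|\psi_l*\mathsf Hs\|^2/\sqrt N$.

*Proof:* See Appendix A. ■

*Remark 1:* If $2^J\ge\sqrt n$, and in particular under global averaging, detection fails for $E\le N^{1/2-\delta}$. It succeeds for $E\gg\sqrt N$ whenever one wavelet captures a fixed fraction of the energy. The theorem also covers windowed sinusoids. Thus the loss comes from the spatial extent of the pattern, whether or not its frequency varies.

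## IV. A Stable Fractional Feature and Its Basic Properties

### A. Fractional Filtering With Adaptive Bandwidth

Let $c_u(f)$ be the Fourier coefficients of $e^{-j\theta}f$. Suppose that $\theta(t)=-\frac12t^{\mathrm T}\mathrm{diag}(\cot\alpha)t$ on the support of $f$. Then the $c_u(f)$ are samples of the fractional Fourier transform of angle $\alpha$, up to normalization and unimodular factors. Multiplying them by a fixed low-pass profile gives the zeroth-order FrScatNet coefficient [5]. We let the input choose the width of this profile, and we allow any phase of the form (2).

Define the ellipsoid
$$\mathcal E=\Big\{z\in\ell^2:\ z_0=0,\ \sum_{u\ne0}|z_u|^2/|u|^2\le1\Big\},$$
and let $P_\lambda(f)$ be the $\ell^2$ distance from $c(f)$ to $\lambda\mathcal E$. Section VI shows that $P_\lambda(f)$ is the norm of a low-pass output. By duality,

$$P_\lambda(f)=\sup_{\|w\|\le1}\Big\{\mathrm{Re}\langle f,w\rangle-\lambda\|(\nabla-j\nabla\theta)w\|\Big\}, \tag{6}$$

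where $w$ ranges over complex functions in $H^1(\mathbb T)$. Fix $\rho>0$ such that $\mathbb E\|Y_0\|^2\ge4\rho^2N$. For $\beta\ge1$, the proposed feature is

$$G_\beta(f)=\sup_{x\in\mathbb T}P_{\lambda(f)}(\mathsf L_xf),\qquad\lambda(f)=\beta\min\{\|f\|,\rho\sqrt N\}. \tag{7}$$

### B. Non-Expansivity and Robustness to Deformation

*Theorem 2:* There is a constant $C_0\ge2$, depending only on $d$ and the $C^2$ norm of $\vartheta$, such that $G_\beta/C_0$ is a $\beta$-stable score for every $\beta\ge1$.

*Proof:* Write $\theta_x=\theta(\cdot+x)$ and $D_x=\nabla-j\nabla\theta_x$. Then $G_\beta(f)$ is the supremum of
$$V=\mathrm{Re}\langle f,w\rangle-\lambda(f)\|D_xw\|$$
over $x$ and $\|w\|\le1$, and $0\le G_\beta(f)\le\|f\|$. It suffices to consider $f\ne0$ and pairs $(x,w)$ with $V\ge0$. For these,

$$\lambda(f)\|D_xw\|\le\|f\|. \tag{8}$$

Replace $f$ by $g$. The inner product drops by at most $\|f-g\|$. The penalty can increase only if $\|f\|<\rho\sqrt N$. In that case (8) gives $\beta\|D_xw\|\le1$, so the increase is at most $\|f-g\|$. Hence $G_\beta$ is 2-Lipschitz.

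Now let $\varepsilon=\|\nabla\tau\|_\infty$. We may assume that $\varepsilon$ is small, since otherwise the claim follows from $0\le G_\beta(f)\le\|f\|$. Put $\gamma(t)=t-\tau(t)$, $\tilde w=w\circ\gamma$, and $x'=x-\tau(0)$. The chain rule gives

$$D_{x'}\tilde w=\nabla\gamma^{\mathrm T}(D_xw)\circ\gamma+j\big[\nabla\gamma^{\mathrm T}(\nabla\theta_x)\circ\gamma-\nabla\theta_{x'}\big]\tilde w. \tag{9}$$

The bracket is $O(\varepsilon)$, because $|\nabla\theta|\le C$, $|\nabla^2\theta|\le C/n$, and $|\tau-\tau(0)|\le C\varepsilon n$. The Jacobian of $\gamma$ is $1+O(\varepsilon)$. Therefore
$$\|D_{x'}\tilde w\|\le(1+C\varepsilon)\|D_xw\|+C\varepsilon,\qquad\|\tilde w\|\le1+C\varepsilon,$$
$$|\langle\mathsf L_\tau f,\tilde w\rangle-\langle f,w\rangle|\le C\varepsilon\|f\|,\qquad\lambda(\mathsf L_\tau f)\le(1+C\varepsilon)\lambda(f).$$
Test $G_\beta(\mathsf L_\tau f)$ with the pair $(x',\tilde w/(1+C\varepsilon))$. By (8) and $\lambda(f)\le\beta\|f\|$, we obtain $G_\beta(\mathsf L_\tau f)\ge G_\beta(f)-C\beta\varepsilon\|f\|$. The same argument for $\gamma^{-1}$ gives the reverse inequality. ■

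### C. Sensitivity in Noise

Let $\nu=\sqrt{\log N}$ if $d=2$, and $\nu=1$ if $d\ge3$.

*Theorem 3:* For every $\kappa\ge1$, there is a $\kappa$-stable score $F$, proportional to some $G_\beta$, such that

$$\Delta(F)\ge c\min\Big\{\sqrt E,\frac{\kappa E}{\sqrt N}\Big\}-C\sqrt{\log N},\qquad d=1, \tag{10}$$

$$\Delta(F)\ge c\min\Big\{1,\frac\kappa\nu\Big\}\Big(\sqrt E-C\sqrt{\log N}\Big),\qquad d\ge2. \tag{11}$$

*Proof:* See Appendix B. ■

*Remark 2:* For images, a 1-stable score thus detects the pattern once $E/\log N\to\infty$. The stability holds for every input. A strong input near the chirp widens the filter, and this prevents the instability of a fixed narrow filter. Pure noise typically leaves the filter narrow when $\beta^2$ exceeds a multiple of $N^{-1}\sum_{0<|u|\le1}|u|^{-2}$. This quantity is of order $N$, $\log N$, and 1 for $d=1$, $d=2$, and $d\ge3$, respectively.

## V. Optimality Among All Stable Representations

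### A. One-Dimensional Signals

The next theorem makes no assumption on the architecture. It needs only the weaker form of stability used in scattering theory [1], [5], in which the size and curvature of the warp are also charged. Put $\|\tau\|_*=\|\tau\|_\infty/n+\|\tau'\|_\infty+\|\tau''\|_\infty$.

*Theorem 4:* Let $d=1$ and $\kappa\ge1$. Suppose that a score $F$ satisfies $|F(\mathsf L_\tau f)-F(f)|\le\kappa\|\tau\|_*\|f\|$ for all $f$ and all $\tau\in C^2$ with $\|\tau'\|_\infty\le1/2$. Then

$$\Delta(F)\le C\min\Big\{\sqrt E,\ \frac{\kappa E\log^2N}{\sqrt N}\Big\}. \tag{12}$$

In particular, (12) bounds $\Delta_\kappa$.

*Proof:* See Appendix C. ■

*Remark 3:* The proof scrambles the phase of the pattern by random warps, one length scale $\ell$ at a time. Such a warp has gradient of order $1/\ell$, which is too large to be charged directly. However, a score responds only to the conditional mean of the warp given the noisy observation. Once the previous scale has been scrambled, this mean is smaller by a factor of about $A^2\ell$. Every scale therefore costs about $\kappa A^2\sqrt N$.

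### B. Images

The logarithm in (11) is forced by translation invariance alone. The proof is the classical second-moment argument [19].

*Theorem 5:* If $s$ is a non-degenerate chirp, every translation-invariant score satisfies $\Delta(F)^2\le CEe^E/\sqrt N$. In particular, $\Delta_\kappa\to0$ for $E\le\frac13\log N$, uniformly in $\kappa$.

*Proof:* We may translate $s$ uniformly at random without changing $\mathbb EF(Y_1)$. Let $\mathcal L$ be the likelihood ratio of this mixture with respect to $Z$. Then $\Delta(F)^2=\mathrm{Cov}(F(Y_0),\mathcal L)^2\le\mathrm{Var}\,\mathcal L$. By the Cameron–Martin formula and Parseval's identity,

$$\mathrm{Var}\,\mathcal L=\frac1N\int_{\mathbb T}\big(e^{\langle s,\mathsf L_xs\rangle}-1\big)dx\le e^E\Big(\sum_u|\hat s(u)|^4\Big)^{1/2}.$$

Lemma 1 bounds the last factor by $CA\sqrt E=CE/\sqrt N$. ■

## VI. Computation and Applications

*Evaluating the feature.* For $\lambda>0$, projecting onto $\lambda\mathcal E$ with a Lagrange multiplier gives

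$$P_\lambda(f)^2=|c_0|^2+\sum_{u\ne0}\Big|\frac{\mu\,c_u}{\mu+|u|^2}\Big|^2, \tag{13}$$

where $\mu\ge0$ is the smallest number with $\sum_{u\ne0}|u|^2|c_u|^2/(\mu+|u|^2)^2\le\lambda^2$. For each translate in (7), one therefore dechirps the input, takes a Fourier transform, and solves a monotone scalar equation for the bandwidth $\sqrt\mu$.

*Unknown fractional angle.* Consider $Q\le N^C$ patterns for which the constants in Lemma 1 and Theorem 2 are uniform. Let $F_1,\dots,F_Q$ be their scores from Theorem 3. Then $\max_i\{F_i-\mathbb EF_i(Y_0)\}$ is a $\kappa$-stable score. Its mean under $Y_0$ is at most $\sqrt{2\log Q}$ times the common Lipschitz bound of the $F_i$. It therefore satisfies (10) or (11) for all $Q$ patterns at once. Chirps with a fixed window and a compact range of admissible non-degenerate quadratic phases are approximated within $o(1)$ in $L^2$ by such a family. For them, no angle has to be selected in advance.

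*Tolerance to warps.* With high probability $\|Y_i\|\le C\sqrt N$. By (1), the threshold test then survives every warp with $\|\nabla\tau\|_\infty\le c\Delta(F)/(\kappa\sqrt N)$, even one chosen with knowledge of the noise. For $\kappa=1$ and energies well above the threshold, this guarantee is of order $A^2$ for signals and $A/\sqrt{\log N}$ for images.

## VII. Conclusion

For Lipschitz detection of smooth fringe patterns in Gaussian noise, a globally averaged DSN of fixed depth needs energy about $\sqrt N$. In dimension one, for frequencies bounded away from zero, this is the price of deformation stability itself. For images it is a limitation of the architecture: a fractional filter with adaptive bandwidth is stable and needs only logarithmic energy. The exact logarithmic factors in dimension one remain open, as does the behavior of two-dimensional DSNs whose depth grows with $N$.

## Appendix A: Proof of Theorem 1

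*Step 1: Truncation.* Fix a path of length $m\le M$. Let $g_1,\dots,g_{m+1}$ be its filters, ending with $\phi_J$, and absorb $h$ into $g_1$. If $g_i$ has scale $\ell_i\in[1,2^J]$, then $|g_i(t)|\le C_L\ell_i^{-d}(1+|t|/\ell_i)^{-L}$ for every $L$. Splitting the spectrum at $|u|=c$ and using Lemma 1 gives

$$\|g_1*s\|^2\le CA^2\sum_u(1+\ell_1|u|)^{-2d}+CE\ell_1^{-d}\le CE\ell_1^{-d}. \tag{A.1}$$

Let $\Lambda=N^\eta$ with $\eta>0$ small, and cut off each $g_i$ outside $|t|\le\Lambda\ell_i$. This changes the outputs by $O(N^{-10})$ in expected norm and preserves (A.1). After periodization, the truncated filters satisfy $\|g_i\|_1\le C$ and $\|g_i\|^2\le C\ell_i^{-d}$.

For $r\in[0,1]$, let $U_1^r=|g_1*(Z+rs)|$ and $U_i^r=|g_i*U_{i-1}^r|$. These fields are Lipschitz in $r$. By induction they have bounded right derivatives, with $|\dot U_i^r|\le|g_i*\dot U_{i-1}^r|$ and $\dot U_0^r=s$. Put $R_i=\max\{\ell_1,\dots,\ell_i\}$. Both $U_i^r(t)$ and $\dot U_i^r(t)$ depend only on the noise in the ball $B$ of radius $i\Lambda R_i$ about $t$. Define

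$$e_i=\sup_r\big(\mathbb E\|g_i*\dot U_{i-1}^r\|^2\big)^{1/2},\qquad\bar e_i=\sup_r\|\mathbb E\dot U_i^r\|.$$

*Step 2: The mean response.* The function $r\mapsto\mathbb EU_i^r(t)$ extends to $\mathbb R$. It is smooth by the Cameron–Martin formula, and even because $Z$ is symmetric. Hence $\mathbb E\dot U_i^0(t)=0$. Since $\dot U_i^r(t)$ is a fixed bounded functional of $Z+rs1_B$, the same formula gives

$$\frac d{dr}\mathbb E\dot U_i^r(t)=\mathbb E\big[\dot U_i^r(t)\langle Z,s1_B\rangle\big].$$

We have $\|s1_B\|\le CA(\Lambda R_i)^{d/2}$. Apply the Cauchy–Schwarz inequality, take the $L^2$ norm in $t$, and integrate in $r$. Together with the trivial bound $\bar e_i\le e_i$, this yields

$$\bar e_i\le e_i\min\{1,CA(\Lambda R_i)^{d/2}\}. \tag{A.2}$$

*Step 3: The fluctuations.* Values of $\dot U_i^r$ at distance greater than $2i\Lambda R_i$ are independent. Therefore

$$\int\mathrm{Var}\big(g_{i+1}*\dot U_i^r(t)\big)dt\le e_i^2\iint_{\mathrm{dist}(y,y')\le2i\Lambda R_i}|g_{i+1}(y)g_{i+1}(y')|\,dy\,dy'.$$

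The double integral is at most $C\min\{1,(\Lambda R_i/\ell_{i+1})^d\}$. Adding the contribution of the mean gives

$$e_{i+1}\le C\bar e_i+C\Lambda^{d/2}(R_i/R_{i+1})^{d/2}e_i. \tag{A.3}$$

Note that $(R^{-d/2}+A)\min\{1,AR^{d/2}\}\le2A$. By induction, (A.1)–(A.3) therefore imply

$$e_i\le C\Lambda^{(i-1)d/2}\sqrt E\,\big(R_i^{-d/2}+A\big).$$

The expected change in the output of the path is at most $e_{m+1}$, and $R_{m+1}=2^J$. There are $O(\log^MN)$ paths, and $A\sqrt E=E/\sqrt N$. Choosing $\eta$ small proves (5).

*Step 4: The converse.* Let $z$ be a centered real Gaussian variable with variance at most $C$, and let $|b|\le C$. By symmetry,
$$\mathbb E|z+b|-\mathbb E|z|=\mathbb E(|b|-|z|)_+\ge cb^2.$$
The identity $|z|=\frac14\int_0^{2\pi}|\mathrm{Re}(e^{j\omega}z)|d\omega$ extends the lower bound to complex $z$ and $b$. Apply it with $z=\psi_l*Y_0(t)$ and $b=\psi_l*\mathsf Hs(t)$, and integrate in $t$. ■

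## Appendix B: Proof of Theorem 3

*Step 1: Removing the supremum.* Put $\lambda=\beta\rho\sqrt N$. Since $P_\lambda$ decreases with $\lambda$, we have $G_\beta(Y_1)\ge P_\lambda(Y_1)$. Also, $G_\beta(Y_0)=\sup_xP_\lambda(\mathsf L_xY_0)$ unless $\|Y_0\|<\rho\sqrt N$. That event has probability at most $e^{-cN}$, and on it $G_\beta(Y_0)\le\rho\sqrt N$.

The map $P_\lambda$ is a score, $Y_0$ is stationary, and $\|\mathsf L_xY_0-\mathsf L_{x'}Y_0\|\le2|x-x'|\|Y_0\|$. Taking the maximum over a grid of spacing $1/N$ therefore gives

$$\mathbb EG_\beta(Y_1)-\mathbb EG_\beta(Y_0)\ge\mathbb EP_\lambda(Y_1)-\mathbb EP_\lambda(Y_0)-C\sqrt{\log N}. \tag{B.1}$$

*Step 2: Convexity.* Write $P_\lambda(f)^2=|c_0(f)|^2+D(f)^2$, where $D(f)$ is the distance from $(c_u(f))_{u\ne0}$ to $\lambda\mathcal E$. The function $D$ is convex and even. Let $b=|c_0(\mathsf Hs)|$, so that $b\ge c\sqrt E$ by Lemma 1.

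Apply the triangle inequality to the two vectors $\big(c_0(\mathsf Hs)\pm c_0(Y_0),\,D(Y_0\pm\mathsf Hs)\big)$. With the convexity of $D$, this gives

$$\tfrac12\big[P_\lambda(Y_0+\mathsf Hs)+P_\lambda(Y_0-\mathsf Hs)\big]\ge\sqrt{b^2+D(Y_0)^2}.$$

The two terms on the left have the same expectation. Moreover, $P_\lambda(Y_0)\le|c_0(Y_0)|+D(Y_0)$ and $\mathbb E|c_0(Y_0)|\le1$. Hence

$$\mathbb EP_\lambda(Y_1)-\mathbb EP_\lambda(Y_0)\ge\mathbb E\frac{b^2}{b+2D(Y_0)}-1. \tag{B.2}$$

*Step 3: The noise level.* For $B>0$, put
$$T_B^2=\sum_{u\ne0}\frac{|c_u(Y_0)|^2}{B^2+|u|^2}.$$
For every $g$ in the unit ball of $\ell^2$,
$$\Big|\sum_{u\ne0}c_u(Y_0)\bar g_u\Big|\le T_B\Big(B+\big(\textstyle\sum_u|u|^2|g_u|^2\big)^{1/2}\Big).$$
By duality, $T_B\le\lambda$ thus implies $D(Y_0)\le\lambda B$. The variable $T_B$ is a $(1/B)$-Lipschitz function of the noise. Consequently,

$$\mathbb ET_B\le\lambda/2\quad\Longrightarrow\quad\mathbb P\{D(Y_0)>\lambda B\}\le e^{-\lambda^2B^2/8}. \tag{B.3}$$

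To bound $\mathbb ET_B$, we use $\mathbb E|c_u(Y_0)|^2\le1$ and $\sum_u\mathbb E|c_u(Y_0)|^2\le CN$.

If $d=1$, then $\mathbb ET_B^2\le N/(2B)$. Take $\beta=\kappa$ and $\lambda B=2N/\lambda+3$. By (B.3), $D(Y_0)\le C\sqrt N/\kappa+3$ with probability at least $1/2$. Now (B.1), (B.2), and Theorem 2 give (10) for $F=G_\kappa/C_0$.

If $d\ge2$, then $\mathbb ET_B^2\le\sum_{0<|u|\le1}|u|^{-2}+CN\le C\nu^2N$ for all $B$. Take $\beta$ to be a large constant multiple of $\nu$, and $\lambda B=3$. Then $D(Y_0)\le3$ with probability at least $1/2$. This gives (11) for $F=\min\{1,\kappa/\beta\}G_\beta/C_0$. ■

## Appendix C: Proof of Theorem 4

Here $N=n$, and only the second bound in (12) needs proof. Let $\mathcal V$ be the finite-dimensional range of $\mathsf H$. By Rademacher's theorem, the restriction of $F$ to $\mathcal V$ has a gradient $\nabla F$ almost everywhere, of norm at most 1. For every $f\in L^2$, the vector $\mathsf H(f+Z)$ has a density on $\mathcal V$. Dominated convergence therefore justifies the differentiations below.

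*Step 1: Two consequences of the hypotheses.* For smooth real $v$, let $X_v=v\partial_t+v'/2$. This operator is skew-symmetric. We claim that, for fixed $f$ and $v$,

$$\mathbb E\big\langle\nabla F(\mathsf H(f+Z)),\mathsf HX_vZ\big\rangle=0. \tag{C.1}$$

Let $\Pi$ be the orthogonal projection onto $\mathcal V$. The part $(I-\Pi)Z$ is centered and independent of $\mathsf HZ$, so it contributes nothing. The orthogonal maps $e^{\varepsilon\Pi X_v\Pi}$ preserve the law of $\Pi Z$. Differentiating $\mathbb EF(\mathsf Hf+\mathsf He^{\varepsilon\Pi X_v\Pi}\Pi Z)$ at $\varepsilon=0$ proves (C.1).

Next, let $y\in\mathcal V$ be a point of differentiability, and let $w\in\mathcal V$. Compare $y+\varepsilon w$ with $\mathsf L_{-\varepsilon v}y=y+\varepsilon vy'+o(\varepsilon)$. This gives, for all smooth $v$ simultaneously,

$$|\langle\nabla F(y),w\rangle|\le\kappa\|v\|_*\|y\|+\|w-vy'\|. \tag{C.2}$$

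*Step 2: Scrambling the phase.* Fix a smooth function $b$ supported in $[-2,2]$ and equal to 1 on $[-\frac32,\frac32]$. For $\ell=n/8,n/16,\dots,1$ and $i$ modulo $n/\ell$, let $b_{\ell,i}(t)=b(t/\ell-i)$ on $\mathbb T$. We call $\{|t-i\ell|\le3\ell/2\}$ its *plateau*. For $\ell<n/8$, the support of $b_{\ell,i}$ lies in the plateau of a bump of scale $2\ell$, which we call its *parent*.

Let $\sigma_{\ell,i}$ be independent uniform signs, independent of $Z$. We pass through the scales from coarse to fine. At stage $\ell$ and time $r\in[0,1]$, put

$$\zeta=\frac\pi2\Big(\sum_{\ell'>\ell}\sum_i\sigma_{\ell',i}b_{\ell',i}+r\sum_i\sigma_{\ell,i}b_{\ell,i}\Big),$$
$$f=A\,a(t/n)\cos(\theta+\zeta),\qquad\mathcal Y=f+Z,\qquad Y=\mathsf H\mathcal Y.$$

The first stage starts at $Y_1$, and each later stage starts where the previous one ends. During stage $\ell$ we have $|\zeta'|\le C/\ell$.

By Assumption 1, there is a smooth 1-periodic $\chi$ with $\chi\vartheta'=1$ on $\operatorname{supp}a$. Put $v_i=\frac\pi2\chi(t/n)b_{\ell,i}$ and $v=\sum_i\sigma_{\ell,i}v_i$. Direct differentiation gives $\partial_rf=X_vf+R$, where

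$$R=A\Big[a\zeta'v\sin(\theta+\zeta)-\Big(\frac{a'v}n+\frac{av'}2\Big)\cos(\theta+\zeta)\Big] \tag{C.3}$$

and $a,a'$ are evaluated at $t/n$. In particular, $|R|\le CA/\ell$.

Apply (C.1) conditionally on the signs, and then condition on $\mathcal Y$. Since $X_v$ is linear in $v$, we obtain

$$\frac d{dr}\mathbb EF(Y)=\mathbb E\langle\nabla F(Y),\mathsf HX_{\tilde v}\mathcal Y\rangle+\mathbb E\langle\nabla F(Y),\mathsf H\tilde R\rangle. \tag{C.4}$$

Here $\tilde v=\sum_i\tilde\sigma_iv_i$, $\tilde\sigma_i=\mathbb E[\sigma_{\ell,i}\mid\mathcal Y]$, and $\tilde R=\mathbb E[R\mid\mathcal Y]$.

*Step 3: The conditional means are small.* Let $\ell<n/8$ and $\epsilon=A^2\ell$. We claim that, for $q\ge2$,

$$\big(\mathbb E|\tilde\sigma_i|^q\big)^{1/q}\le Cq\epsilon,\qquad\big(\mathbb E|\tilde R(t)|^2\big)^{1/2}\le C\frac A\ell\sqrt\epsilon. \tag{C.5}$$

Both bounds are trivial if $\epsilon\ge1$, so assume $\epsilon<1$. By Jensen's inequality, we may condition on additional signs.

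For the first bound, let $\sigma=\sigma_{\ell,i}$, let $\sigma'$ be the sign of its parent, and condition on all other signs. Let $I$ be the support of $b_{\ell,i}$. On $I$, flipping $\sigma'$ changes the phase by exactly $\pi$. Off $I$, the signal does not depend on $\sigma$. Hence
$$f=\sigma'p_\sigma+g_{\sigma'},$$
where $p_\pm$ are supported in $I$ and $g_\pm$ vanish there. The functions $g_\pm$ differ only on the support of the parent. Put

$$x_\pm=\langle p_\pm,\mathcal Y\rangle,\qquad z=\tfrac12\langle g_+-g_-,\mathcal Y\rangle-\tfrac14\big(\|g_+\|^2-\|g_-\|^2\big).$$

By the Cameron–Martin formula, the posterior weight of $(\sigma,\sigma')$ is proportional to $\exp\big(\sigma'(z+x_\sigma)-\|p_\sigma\|^2/2\big)$. Summing over $\sigma'$ removes the linear term. The posterior log-odds of $\sigma$ equal

$$L=\log\cosh(z+x_+)-\log\cosh(z+x_-)+O(\epsilon).$$

The posterior mean of $\sigma$ is $\tanh(L/2)$. Since $0\le\log\cosh x\le x^2/2$, its absolute value is at most $C(z^2+x_+^2+x_-^2+\epsilon)$. Given all the signs, each of $z,x_+,x_-$ is Gaussian with mean $O(\epsilon)$ and variance $O(\epsilon)$. This proves the first bound.

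For the second bound, choose a bump of scale $2\ell$ whose plateau contains $t$ in its interior. Let $\sigma'$ be its sign, and condition on all other signs. By (C.3), flipping $\sigma'$ reverses the sign of $R(t)$. Given all the signs, the posterior log-odds of $\sigma'$ are Gaussian with mean and variance $O(\epsilon)$. Its posterior mean therefore has root mean square $O(\sqrt\epsilon)$, which proves the second bound.

There are at most $N$ indices $i$. Taking $q=\log N$ in (C.5) gives

$$\big(\mathbb E\max_i|\tilde\sigma_i|^2\big)^{1/2}\le CA^2\ell\log N. \tag{C.6}$$

*Step 4: Commuting with the sensor.* Let $\mathsf C_v\mathcal Y=\mathsf HX_v\mathcal Y-v(\mathsf H\mathcal Y)'$. Integration by parts shows that $\mathsf C_v$ has the periodized kernel

$$h'(t-t')\big(v(t')-v(t)\big)-\tfrac12h(t-t')v'(t').$$

For $v=v_i$, this kernel is bounded by $C\ell^{-1}(1+\mathrm{dist}(t,t'))^{-4}$. It vanishes unless $t$ or $t'$ lies in $I_i=\operatorname{supp}b_{\ell,i}$. Since $|f|\le1$,
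$$\big(\mathbb E|\mathsf C_{v_i}\mathcal Y(t)|^2\big)^{1/2}\le C\ell^{-1}(1+\mathrm{dist}(t,I_i))^{-3}.$$
Summing over $i$ and integrating over $t$ yields

$$\mathbb E\Big\|\sum_i|\mathsf C_{v_i}\mathcal Y|\Big\|^2\le CN/\ell^2. \tag{C.7}$$

*Step 5: Summation.* We have $\|\tilde v\|_*\le C\ell^{-1}\max_i|\tilde\sigma_i|$ and $\mathbb E\|Y\|^2\le CN$. Apply (C.2) with $w=\mathsf HX_{\tilde v}\mathcal Y$ and $v=\tilde v$ to the first term of (C.4). By (C.7) and the Cauchy–Schwarz inequality,

$$\Big|\frac d{dr}\mathbb EF(Y)\Big|\le\frac{C\kappa\sqrt N}\ell\big(\mathbb E\max_i|\tilde\sigma_i|^2\big)^{1/2}+\mathbb E\|\tilde R\|. \tag{C.8}$$

For $\ell=n/8$, the trivial bounds $|\tilde\sigma_i|\le1$ and $|\tilde R|\le CA/\ell$ make this at most $C\kappa/\sqrt N\le C\kappa E/\sqrt N$. For every other $\ell$, (C.5) and (C.6) make it at most $C\kappa A^2\sqrt N\log N$. The $O(\log N)$ stages together change $\mathbb EF$ by at most $C\kappa E\log^2N/\sqrt N$.

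It remains to remove the fully scrambled signal $f$. For $\mathcal Y=rf+Z$ with $r\in[0,1]$,
$$\Big|\frac d{dr}\mathbb EF(\mathsf H\mathcal Y)\Big|\le\mathbb E\big\|\mathbb E[f\mid\mathcal Y]\big\|.$$
Every $t$ lies in the plateau of a bump of scale 1, and flipping its sign reverses $f(t)$. The argument for the second bound in (C.5) shows that $\mathbb E[f(t)\mid\mathcal Y]$ has root mean square $O(A^2)$. This last step therefore costs at most $CA^2\sqrt N=CE/\sqrt N$. At $r=0$ the observation is $Y_0$, and (12) follows. ■

## References

[1] S. Mallat, "Group invariant scattering," *Commun. Pure Appl. Math.*, vol. 65, no. 10, pp. 1331–1398, 2012.

[2] J. Bruna and S. Mallat, "Invariant scattering convolution networks," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 35, no. 8, pp. 1872–1886, 2013.

[3] J. Andén and S. Mallat, "Deep scattering spectrum," *IEEE Trans. Signal Process.*, vol. 62, no. 16, pp. 4114–4128, 2014.

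[4] L. Liu, J. Wu, D. Li, L. Senhadji, and H. Shu, "Fractional wavelet scattering network and applications," *IEEE Trans. Biomed. Eng.*, vol. 66, no. 2, pp. 553–563, 2019.

[5] J. Shi, Y. Zhao, W. Xiang, V. Monga, X. Liu, and R. Tao, "Deep scattering network with fractional wavelet transform," *IEEE Trans. Signal Process.*, vol. 69, 2021, doi: 10.1109/TSP.2021.3098936.

[6] R. Ramakrishnan and A. Varrier, "Deep convolutional neural networks based on the special affine Fourier transform," 2026, *arXiv:2611.34993*.

[7] W. Czaja and W. Li, "Analysis of time-frequency scattering transforms," *Appl. Comput. Harmon. Anal.*, vol. 47, pp. 149–171, 2019.

[8] T. Wiatowski and H. Bölcskei, "A mathematical theory of deep convolutional neural networks for feature extraction," *IEEE Trans. Inf. Theory*, vol. 64, no. 3, pp. 1845–1866, 2018.

[9] F. Nicola and S. I. Trapasso, "Stability of the scattering transform for deformations with minimal regularity," 2022, *arXiv:2205.11142*.

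[10] M. Getter and S. I. Trapasso, "The stability landscape in wave-packet scattering: Geometric rigidity and sharp Sobolev thresholds," 2026, *arXiv:2607.21578*.

[11] E. J. Candès, P. R. Charlton, and H. Helgason, "Detecting highly oscillatory signals by chirplet path pursuit," *Appl. Comput. Harmon. Anal.*, vol. 24, no. 1, pp. 14–40, 2008.

[12] P. R. Brady and T. Creighton, "Searching for periodic sources with LIGO. II. Hierarchical searches," *Phys. Rev. D*, vol. 61, Art. no. 082001, 2000.

[13] J. Cahill, J. W. Iverson, D. G. Mixon, and D. Packer, "Group-invariant max filtering," 2022, *arXiv:2205.14039*.

[14] A. N. Bhagoji, D. Cullina, and P. Mittal, "Lower bounds on adversarial robustness from optimal transport," in *Adv. Neural Inf. Process. Syst.*, vol. 32, 2019.

[15] I. Gyöngy, "Mimicking the one-dimensional marginal distributions of processes having an Itô differential," *Probab. Theory Related Fields*, vol. 71, pp. 501–516, 1986.

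[16] L. Ambrosio, F. Stra, and D. Trevisan, "A PDE approach to a 2-dimensional matching problem," *Probab. Theory Related Fields*, vol. 173, pp. 433–477, 2019.

[17] E. M. Stein, *Harmonic Analysis*. Princeton, NJ, USA: Princeton Univ. Press, 1993.

[18] V. I. Bogachev, *Gaussian Measures*. Providence, RI, USA: Amer. Math. Soc., 1998.

[19] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York, NY, USA: Springer, 2003.
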